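\documentclass[12pt]{article}

\usepackage[a4paper,top=2.3cm,bottom=3cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true, citecolor=blue, linkcolor=black, urlcolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Gammadist}{Gamma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\MNK}{\mathrm{MNK}}
\newcommand{\MME}{\mathrm{MME}}
\newcommand{\CFE}{\mathrm{CFE}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\tth}{\tilde{\bm{\theta}}}
\newcommand{\hth}{\hat{\bm{\theta}}}

\title{One-step Estimation for the Mathai-type Multivariate Nakagami-$m$ Distribution: A Short Proof of Asymptotic Efficiency}
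\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Kim and Kim (2026): for the Mathai-type multivariate Nakagami-$m$ distribution, one Fisher-scoring step from any $\sqrt{n}$-consistent estimator is asymptotically efficient. The existing proof checks seven regularity conditions and then invokes a general one-step theorem. We instead cancel a common matrix factor from the score and the information. The estimation error is then exactly a matrix times the sum of a centered sample mean and the Taylor remainder of a nonrandom function, and the central limit theorem finishes the proof. The argument covers every initial estimator with error $o_p(n^{-1/4})$. Short derivations of the limit laws of the two closed-form initial estimators are also given.
\end{abstract}
\noindent\textit{Keywords:} Multivariate Nakagami-$m$ distribution, Asymptotic efficiency, Exponential family, One-step estimator

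\section{Introduction}
\label{sec:intro}

The Nakagami-$m$ distribution \citep{nakagami} is a standard description of the envelope of a fading radio signal, and receivers with several branches call for a multivariate version of it. \citet{kimkim} obtained such a multivariate Nakagami-$m$ (MNK) distribution by taking componentwise square roots in the multivariate gamma distribution of \citet{mathai}. Its density is explicit, but its maximum likelihood estimator (MLE) has to be found numerically.

\citet{kimkim} therefore proposed a method-of-moments estimator (MME) and a second closed-form estimator (CFE), and improved each by one scoring step in the manner of \citet{lecam}. The same strategy had been applied to the multivariate gamma distribution by \citet{jang}. The main result of Kim and Kim, their Theorem~3.1, is that this step turns any $\sqrt n$-consistent estimator into an asymptotically efficient estimator (AEE).

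Their proof has two layers. The first verifies seven regularity conditions. It lists the second and third derivatives of the log-likelihood, matches the covariance of the score with the negative expected Hessian entry by entry, and obtains positive definiteness from the Cauchy--Schwarz inequality and a trigamma bound. The second layer is the general one-step theorem of \citet[Chapter~6, Theorem~5.3]{lehmann}, which supplies the whole limit argument. Exponential-family theory can shorten the first layer, but that still leaves the second. The general theorem and its variants rest on linearizing the random score function uniformly near the true parameter; see \citet[Section~3.4]{newey} and \citet[Section~5.7]{vdv}. The short proof of \citet{lumley} for generalized linear models also expands the sample score, under moment conditions on third derivatives, and it appeals to the asymptotic expansion of the MLE.

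The main contribution of this study is a proof that needs neither layer. After one cancellation, the data enter the scoring step only through the initial estimator and a sample mean that does not involve the parameter. The only function to be linearized is therefore nonrandom. The log-likelihood is differentiated once, and no information identity, polygamma inequality, dominating function, uniform law of large numbers, or property of the MLE is used. We take for granted only Taylor's theorem, the central limit theorem, Slutsky's lemma, and the fact that a cumulant generating function that is finite near the origin has the mean and the covariance matrix as its gradient and Hessian there. A secondary contribution is a brief derivation of the asymptotic covariance matrices of the MME and CFE, so that all three theorems of \citet{kimkim} are proved here.

The ingredients are classical, and what we offer is their combination into a direct proof. The exponential-family form of the multivariate gamma distribution is recorded by \citet[Lemma~4.3]{oikonomidis}, who use it to treat the MLE as a moment estimator. The cancellation is an instance of the equivalence between Fisher scoring and the Gauss--Newton method \citep{jennrich}, and the error identity that follows it is the usual one for Newton's method. That an initial rate faster than $n^{-1/4}$ suffices is known in other models \citep{kutoyants,lumley}. For the initial estimators we use the gamma Stein identity \citep{diaconis}, which \citet{ebner} connect with univariate estimators of the same type.

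Section~\ref{sec:mnk} sets up the model, factors its score and information, and states the results on the initial estimators. Section~\ref{sec:aee} states and proves the efficiency theorem, using only Sections~\ref{subsec:pdf} and~\ref{subsec:score}. Section~\ref{sec:conclusion} concludes. The appendices concern the initial estimators alone.

\section{Model formulation and initial estimators}
\label{sec:mnk}

This section writes the MNK density in exponential-family form and reads off its score and information. The two initial estimators are then recalled.

\subsection{The MNK PDF}
\label{subsec:pdf}

Let $\bth=(m_1,\dots,m_k,\Omega_k)^\top$ belong to the open set
\[
\mathcal O:=\{\bth: 0<m_1<\dots<m_k,\ \Omega_k>0\},
\]
which contains the parameter space $\Theta=\{\bth\in\mathcal O:m_1\ge 1/2\}$ of \citet{kimkim}. Put $m_0:=0$, $\alpha_j:=m_j-m_{j-1}$ and $\beta:=\Omega_k/m_k$. A positive random vector $\bm Y$ follows $\MNK(\bm m;\Omega_k)$ if the increments $\Delta_j:=Y_j^2-Y_{j-1}^2$, with $Y_0:=0$, are independent and $\Delta_j\sim\Gammadist(\alpha_j,\beta)$, where $\beta$ is the scale.

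Multiplying the $k$ gamma densities by the Jacobian $\prod_j 2y_j$ gives, on the cone $0<y_1<\dots<y_k$,
\begin{equation}
\label{eq:pdf}
f_{\bth}(\bm y)=h(\bm y)\exp\{\bm\eta^\top\bm T-\kappa(\bm\eta)\},
\end{equation}
where $h(\bm y):=\prod_j(2y_j/\Delta_j)$ and
\begin{gather*}
\bm T:=\Bigl(\log\Delta_1,\dots,\log\Delta_k,\sum_{j=1}^k\Delta_j\Bigr)^{\!\top},\qquad
\bm\eta=\bm\eta(\bth):=\Bigl(\alpha_1,\dots,\alpha_k,-\frac{m_k}{\Omega_k}\Bigr)^{\!\top},\\
\kappa(\bm\eta):=\sum_{j=1}^k\{\log\Gamma(\eta_j)-\eta_j\log(-\eta_{k+1})\}.
\end{gather*}
The map $\bm\eta$ is smooth from $\mathcal O$ onto the open set $(0,\infty)^k\times(-\infty,0)$, on which $\kappa$ is smooth.

\subsection{Log-likelihood and its first derivative}
\label{subsec:score}

Since \eqref{eq:pdf} integrates to one for every $\bm\eta$ in that open set, $\log\E e^{\bm u^\top\bm T}=\kappa(\bm\eta+\bm u)-\kappa(\bm\eta)$ for all small $\bm u$. Hence $\bm T$ has mean $\bm\mu(\bth):=\nabla\kappa(\bm\eta)$ and covariance matrix $\bm V(\bth):=\nabla^2\kappa(\bm\eta)$.

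Let $\bm J(\bth)$ and $\bm M(\bth)$ be the Jacobian matrices of $\bm\eta$ and $\bm\mu$ with respect to $\bth$. By the chain rule, $\bm M=\bm V\bm J$. The score of $\ell_1:=\log f_{\bth}(\bm Y)$ and its covariance matrix, the Fisher information, are therefore
\begin{equation}
\label{eq:factor}
\nabla\ell_1=\bm J^\top(\bm T-\bm\mu),\qquad
\bm I_1=\bm J^\top\bm V\bm J=\bm J^\top\bm M .
\end{equation}

The proof never uses the entries of $\bm I_1$, but we check that it is the matrix displayed by \citet[equation~(15)]{kimkim}. With $\psi$ the digamma function and $\psi^{(1)}$ its derivative, we have $\mu_j=\psi(\alpha_j)+\log(\Omega_k/m_k)$ for $j\le k$, and $\mu_{k+1}=\Omega_k$. For $\bm x=(x_1,\dots,x_k,w)^\top$, $x_0:=0$ and $d_j:=x_j-x_{j-1}$, it follows that
\begin{align*}
\bm x^\top\bm I_1\bm x=(\bm J\bm x)^\top\bm M\bm x
&=\sum_{j=1}^k d_j\Bigl\{\psi^{(1)}(\alpha_j)d_j+\frac{w}{\Omega_k}-\frac{x_k}{m_k}\Bigr\}
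+\Bigl(\frac{m_kw}{\Omega_k^2}-\frac{x_k}{\Omega_k}\Bigr)w\\
&=\sum_{j=1}^k\psi^{(1)}(\alpha_j)(x_j-x_{j-1})^2-\frac{x_k^2}{m_k}+\frac{m_k}{\Omega_k^2}w^2 ,
\end{align*}
which is the quadratic form of that matrix.

\subsection{Initial estimators}
\label{subsec:init}

From now on $\bm Y_1,\dots,\bm Y_n$ is a random sample from $\MNK(\bm m;\Omega_k)$, and a bar denotes an average over the sample. The two theorems below are due to \citet{kimkim}. They provide explicit starting points for the AEE, and their proofs are in Appendix~\ref{app:proofs}.

\subsubsection{Method-of-moments estimator}

With $Z_j:=Y_j^2$, the MME $\hth_{\MME}$ has components
\[
\hat m_{r,\MME}=\frac{\bar Z_k\bar Z_r}{\overline{Z_k^2}-\bar Z_k^2},\qquad
\hat\Omega_{k,\MME}=\bar Z_k .
\]

\begin{theorem}
\label{thm:mme}
The sequence $\sqrt n(\hth_{\MME}-\bth)$ converges in distribution to $N_{k+1}(\bm 0,\bm\Sigma_{\MME})$, where
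\[
[\bm\Sigma_{\MME}]_{r,s}=m_{\min(r,s)}+\Bigl(2+\frac1{m_k}\Bigr)m_rm_s\qquad(r,s\le k),
\]
and the last row of $\bm\Sigma_{\MME}$ is $(0,\dots,0,\Omega_k^2/m_k)$.
\end{theorem}

\subsubsection{Closed-form estimator}

With $P_j:=\overline{\log\Delta_j}$ and $Q_j:=\overline{\Delta_j\log\Delta_j}$, the CFE $\hth_{\CFE}$ is given by
\begin{equation}
\label{eq:cfe}
\hat\beta:=\frac{\sum_{j=1}^kQ_j/P_j-\bar Z_k}{\sum_{j=1}^k1/P_j},\qquad
\hat m_{r,\CFE}=\sum_{j=1}^r\frac{Q_j/\hat\beta-1}{P_j},\qquad
\hat\Omega_{k,\CFE}=\bar Z_k .
\end{equation}

\begin{theorem}
\label{thm:cfe}
Suppose that every $A_j:=\psi(\alpha_j)+\log\beta$ is nonzero and that $S_A:=\sum_{j=1}^kA_j^{-1}\ne0$. Put
\[
G_r:=\frac{m_r+\sum_{j\le r}A_j^{-1}}{S_A},\qquad
u_{r,j}:=\frac{\ind\{j\le r\}-G_r}{A_j}.
\]
Then $\sqrt n(\hth_{\CFE}-\bth)$ converges in distribution to $N_{k+1}(\bm 0,\bm\Sigma_{\CFE})$, where, for $r,s\le k$,
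\[
[\bm\Sigma_{\CFE}]_{r,s}=\sum_{j=1}^k\bigl\{\alpha_jA_j^2+2A_j+\alpha_j\psi^{(1)}(\alpha_j)+1\bigr\}u_{r,j}u_{s,j}-m_kG_rG_s ,
\]
and the last row of $\bm\Sigma_{\CFE}$ is $(0,\dots,0,\Omega_k^2/m_k)$.
\end{theorem}

\section{Asymptotically efficient estimation}
\label{sec:aee}

We now state the main theorem and prove it in two steps. Theorem~3.1 of \citet{kimkim} is the case in which $\bth$ is interior to $\Theta$ and $\tth-\bth=O_p(n^{-1/2})$.

\begin{theorem}
\label{thm:aee}
The matrix $\bm I_1$ is positive definite throughout $\mathcal O$. Let $\bth\in\mathcal O$ be the true parameter, let $\ell_n$ be the log-likelihood of the sample, and let $\tth$ be any estimator with $\tth-\bth=o_p(n^{-1/4})$. Set
\[
\hth:=\tth+\frac1n\bm I_1^{-1}(\tth)\nabla\ell_n(\tth)
\]
if $\tth\in\mathcal O$, and define $\hth$ arbitrarily otherwise. Then
\[
\sqrt n(\hth-\bth)\xrightarrow{d}N_{k+1}\bigl(\bm 0,\bm I_1^{-1}(\bth)\bigr).
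\]
In particular, every $\hat\theta_j$ is asymptotically efficient: its asymptotic variance is the Cram\'er--Rao bound $(\bm I_1^{-1}(\bth))_{jj}$.
\end{theorem}

\subsection{Proof of positive definiteness}
\label{subsec:pd}

The matrix $\bm J$ is lower triangular with diagonal $(1,\dots,1,m_k/\Omega_k^2)$, so it is invertible. Suppose that $\bm c^\top\bm V\bm c=\Var(\bm c^\top\bm T)=0$. The increments have a positive density on $(0,\infty)^k$, so the continuous function $\sum_j(c_j\log v_j+c_{k+1}v_j)$ is constant there. Differentiating gives $c_j/v_j+c_{k+1}=0$ for all $j\le k$ and all $v_j>0$, whence $\bm c=\bm 0$. Thus $\bm V$ and $\bm I_1=\bm J^\top\bm V\bm J$ are positive definite, and $\bm M=\bm V\bm J$ is invertible.

\subsection{Proof of the limit law}
\label{subsec:limit}

Fix a closed ball $\mathcal B\subset\mathcal O$ centered at $\bth$. We may work on the event $\tth\in\mathcal B$, whose probability tends to one. The factor $\bm J^\top$ in \eqref{eq:factor} cancels from the scoring step, leaving
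\[
\hth=\tth+\bm M(\tth)^{-1}\{\bar{\bm T}-\bm\mu(\tth)\}.
\]
Subtracting $\bth$ gives the exact identity
\begin{equation}
\label{eq:key}
\sqrt n(\hth-\bth)=\bm M(\tth)^{-1}\Bigl[\sqrt n\{\bar{\bm T}-\bm\mu(\bth)\}+\sqrt n\,\bm r(\tth)\Bigr],
\end{equation}
where $\bm r(\bm\tau):=\bm\mu(\bth)-\bm\mu(\bm\tau)-\bm M(\bm\tau)(\bth-\bm\tau)$.

The function $\bm\mu$ is smooth and nonrandom, so Taylor's theorem gives a constant $C$ with $\|\bm r(\bm\tau)\|\le C\|\bm\tau-\bth\|^2$ on $\mathcal B$. Hence $\sqrt n\,\bm r(\tth)\to\bm 0$ in probability. By continuity, $\bm M(\tth)^{-1}\to\bm M(\bth)^{-1}$ in probability. By the central limit theorem, $\sqrt n\{\bar{\bm T}-\bm\mu(\bth)\}\xrightarrow{d}N_{k+1}(\bm 0,\bm V(\bth))$. Slutsky's lemma now shows that \eqref{eq:key} has a centered normal limit with covariance matrix
\[
\bm M^{-1}\bm V\bm M^{-\top}=\bm J^{-1}\bm V^{-1}\bm J^{-\top}=\bm I_1^{-1},
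\]
all evaluated at $\bth$. This proves Theorem~\ref{thm:aee}. \qed

\medskip
By Theorems~\ref{thm:mme} and~\ref{thm:cfe}, one may take $\tth=\hth_{\MME}$ or, under the hypotheses of Theorem~\ref{thm:cfe}, $\tth=\hth_{\CFE}$. Either choice yields an efficient estimator in closed form.

\section{Conclusion}
\label{sec:conclusion}

For the MNK distribution, a Fisher-scoring step is a Newton step for the equation $\bm\mu(\bth)=\bar{\bm T}$, whose left side is nonrandom and whose right side is free of the parameter. The efficiency theorem of \citet{kimkim} then follows from the single identity \eqref{eq:key}, which replaces both the verification of regularity conditions and the general one-step theorem.

The same proof allows initial errors of order $o_p(n^{-1/4})$. It also covers $m_1=1/2$, provided that $\hth$ is not projected back onto $\Theta$. Beyond the smooth exponential-family form \eqref{eq:pdf}, the model enters only through the invertibility of $\bm J$ and $\bm V$.

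\appendix

\section{Auxiliary lemma}
\label{app:lemma}

The higher moments needed in Appendix~\ref{app:proofs} come from one integration by parts.

\begin{lemma}[Gamma Stein identity]
\label{lem:stein}
If $W\sim\Gammadist(a,1)$ and $g(w)$ is a polynomial in $w$ and $\log w$, then $\E[(W-a)g(W)]=\E[Wg'(W)]$.
\end{lemma}

\begin{proof}
The function $w^ae^{-w}g(w)$ vanishes at $0$ and at $\infty$. Its derivative is $w^{a-1}e^{-w}\{wg'(w)-(w-a)g(w)\}$, and both terms are integrable. Integrate over $(0,\infty)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:mme} and~\ref{thm:cfe}}
\label{app:proofs}

We say that a scalar estimator has influence function $\phi$ if its error is $\bar\phi+o_p(n^{-1/2})$, where $\phi$ is a centered, square-integrable function of one observation. By the central limit theorem, finitely many such estimators are jointly asymptotically normal, with the covariances of their influence functions.

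Write $m:=m_k$ and $S:=Z_k/\beta\sim\Gammadist(m,1)$. In both theorems $\hat\Omega_k=\bar Z_k$ has influence function $\beta(S-m)$, whose variance is $\beta^2m=\Omega_k^2/m$. It remains to find the influence functions of the $\hat m_r$, to show that they are uncorrelated with $S$, and to compute their covariances.

\subsection{Proof of Theorem~\ref{thm:mme}}

Let $X_r:=Z_r/\beta$. Then $\hat m_r=\bar X_r/\lambda$, where $\lambda:=(\overline{S^2}-\bar S^2)/\bar S$ satisfies
\[
\lambda-1=\frac{\overline{(S-m)^2-S}-(\bar S-m)^2}{\bar S}
=\frac{\overline{(S-m)^2-S}}{m}+o_p(n^{-1/2}).
\]
Since $\lambda(\hat m_r-m_r)=\bar X_r-m_r-m_r(\lambda-1)$, the influence function of $\hat m_r$ is $B_r-(m_r/m)L$, where
\[
B_r:=X_r-\frac{m_r}{m}S,\qquad L:=(S-m)^2-2(S-m)-m .
\]

For independent gamma variables with a common scale, the proportions are independent of the total \citep[see, e.g.,][Lemma~4.2]{oikonomidis}. Thus $X_r/S$ is independent of $S$ and has mean $m_r/m$. Hence $\E[B_r\mid S]=0$, and $B_r$ is uncorrelated with $S$ and $L$. From $\Cov(X_r,X_s)=m_{\min(r,s)}$ we get $\Cov(B_r,B_s)=m_{\min(r,s)}-m_rm_s/m$.

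Lemma~\ref{lem:stein} with $g(w)=(w-m)^p$, $p=1,2,3$, shows that the second, third and fourth central moments of $S$ are $m$, $2m$ and $3m^2+6m$. Therefore $\Cov(L,S)=0$ and $\Var(L)=2m(m+1)$. So the influence function of $\hat m_r$ is uncorrelated with $S$, and
\[
[\bm\Sigma_{\MME}]_{r,s}=m_{\min(r,s)}-\frac{m_rm_s}{m}+\frac{2(m+1)}{m}\,m_rm_s ,
\]
which is the stated value. \qed

\subsection{Proof of Theorem~\ref{thm:cfe}}

Let $W_j:=\Delta_j/\beta$ and $\xi_j:=(W_j-\alpha_j)\log\Delta_j-1$. By Section~\ref{subsec:score}, $\log\Delta_j$ has mean $A_j$ and variance $\psi^{(1)}(\alpha_j)$. Dropping the index $j$, apply Lemma~\ref{lem:stein} to $\log(\beta w)$ and $\log^2(\beta w)$, and then to these two functions multiplied by $w-\alpha$:
\begin{align*}
\E[(W-\alpha)\log\Delta]&=1,\qquad \E[(W-\alpha)\log^2\Delta]=2A,\\
\E[(W-\alpha)^2\log\Delta]&=\E[W\log\Delta]=\alpha A+1,\\
\E[(W-\alpha)^2\log^2\Delta]&=\E[W\log^2\Delta]+2=\alpha\{A^2+\psi^{(1)}(\alpha)\}+2A+2 .
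\end{align*}
Thus the $\xi_j$ are independent and centered, with
\begin{equation}
\label{eq:xi}
\Cov(\xi_j,S)=\alpha_jA_j+1,\qquad
\Var(\xi_j)=\alpha_jA_j^2+2A_j+\alpha_j\psi^{(1)}(\alpha_j)+1 .
\end{equation}

By the law of large numbers, $P_j\to A_j$ and $Q_j\to\beta(\alpha_jA_j+1)$ in probability. Hence $\lambda:=\hat\beta/\beta\to1$, and the denominators in \eqref{eq:cfe} are nonzero with probability tending to one. With $H_r:=\sum_{j\le r}1/P_j$, equation~\eqref{eq:cfe} gives
\[
\sum_{j\le r}\frac{\bar\xi_j}{P_j}=\lambda(\hat m_r+H_r)-(m_r+H_r)=\lambda(\hat m_r-m_r)+(\lambda-1)(m_r+H_r).
\]
For $r=k$ this equals $\bar S-m+(\lambda-1)H_k$, because $\hat\beta\hat m_k=\bar Z_k$. Eliminating $\lambda-1$ yields
\[
\lambda(\hat m_r-m_r)=\sum_{j\le r}\frac{\bar\xi_j}{P_j}-\frac{m_r+H_r}{H_k}\Bigl\{\sum_{j\le k}\frac{\bar\xi_j}{P_j}-(\bar S-m)\Bigr\}.
\]
Since $(m_r+H_r)/H_k\to G_r$ in probability, $\hat m_r$ has influence function $\phi_r:=U_r+G_r(S-m)$, where $U_r:=\sum_ju_{r,j}\xi_j$. By \eqref{eq:xi},
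\[
\Cov(U_r,S)=\sum_{j=1}^k(\ind\{j\le r\}-G_r)(\alpha_j+A_j^{-1})=G_rS_A-G_r(m+S_A)=-mG_r .
\]
Hence $\Cov(\phi_r,S)=0$, and
\[
\Cov(\phi_r,\phi_s)=\Cov(\phi_r,U_s)=\sum_{j=1}^ku_{r,j}u_{s,j}\Var(\xi_j)-mG_rG_s .
\]
Inserting $\Var(\xi_j)$ from \eqref{eq:xi} gives the stated matrix. \qed

\end{document}
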